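# Sharp Consistency and Convergence Rates of Neural Causal Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Causal Models (NCMs) bound a causal effect by optimizing it over generative models that nearly fit the data. Tan, Blanchet and Syrgkanis proved that, under Lipschitz regularization, the limit points of the estimated lower bound lie between a relaxed bound and the true effect. They left open finite-sample guarantees under unobserved confounding. We prove that a suitably designed NCM estimator converges to the sharp bound in every graph. The Lipschitz constant is not inflated, the latent distributions are arbitrary, and the result extends to latent variables of unknown dimension. We then study rates. Under overlap and smoothness of the true model, the sharp bound is estimated at a polynomial rate when the $C^2$-components of the graph are disjoint, up to a null set of Lipschitz constants in one mixed-variable case. Every other confounding pattern admits a binary example, with the same regularity, in which no estimator is uniformly consistent. Finally, in every graph and at every Lipschitz density, NCMs attain a polynomial rate whenever some uniformly valid procedure does.

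## 1 Introduction

Unobserved confounding usually prevents a causal quantity $\theta$ from being determined by the observational distribution $P^*$. What the data do determine is the pair of *sharp bounds*

$$
\min_{M\in\mathcal M}\ /\ \max_{M\in\mathcal M}\ \theta(M)\qquad\text{subject to}\qquad P^M=P^*, \tag{1}
$$

where $\mathcal M$ is a class of Structural Causal Models (SCMs) compatible with a known graph. The neural approach [20, 1] replaces $\mathcal M$ by a class of NCMs. It replaces the equality constraint by a bound $\alpha_n$ on the distance between simulated and observed samples.

To our knowledge, the most general guarantee for this approach is due to Tan, Blanchet and Syrgkanis [17, Theorem 4.2]. Let $F_n$ be the estimated lower bound, $F_*$ the true value, and $\underline F^L$ the sharp lower bound over $L$-Lipschitz SCMs. They assume that each latent distribution lives on finitely many Lipschitz images of cubes and satisfies a density lower bound there. They conclude that, almost surely,

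$$
[\liminf_n F_n,\ \limsup_n F_n]\subset[\underline F^{\hat L},F_*],\qquad \hat L=\sqrt{d^{\rm in}_{\max}d^{\rm out}_{\max}}\,L, \tag{2}
$$

where $d^{\rm in}_{\max}$ and $d^{\rm out}_{\max}$ are the largest input and output dimensions of the mechanisms.

This leaves two questions. First, does the method solve (1)? Statement (2) allows $F_n$ to oscillate, to stay below the sharp bound, or to exclude values that are compatible with $P^*$. Second, how large is the error at a given sample size? The rate in [17, Corollary 4.4] requires the absence of hidden confounders, and the general case is posed there as an open problem. The difficulty is that a model that nearly fits $P^*$ need not be near any model that fits it exactly.

We address both questions.

- We strengthen (2) to $F_n\to\underline F^L$ in every graph, without the support and density assumptions. The whole identified set is recovered, with finite-sample coverage. The same holds when the latent variables have unknown dimension and enter the mechanisms in any measurable way (Theorem 4.1).
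- We show that every confounding pattern with two intersecting $C^2$-components admits an example in which the sharp bound jumps along a path of uniformly positive models. Hence no general uniform rate exists (Theorem 5.2).
- For disjoint $C^2$-components and a regular true model, we turn any approximate fit into an exact fit at a Hölder cost (Proposition 5.3). This gives polynomial rates for the sharp bounds, including in instrumental variable (IV) graphs with continuous variables (Theorem 5.4).
- In every graph, at distributions with a Lipschitz density, no uniformly valid lower confidence bound can outperform NCMs by more than a polynomial change in sample size (Theorem 5.5).

**Related Work.** For discrete variables, (1) is a linear or polynomial program [2, 6]. Bellot [3] gives a graphical criterion for linearity, and Zhu et al. [23] give a recent neural solver. For continuous variables, Gunsilius [11] approximates IV bounds by sampling response functions, and Balazadeh Meresht et al. [1] prove consistency for linear SCMs. Explicit sharp bounds are known in particular designs. Zhang [22] treats a confounded continuous treatment under Lipschitz conditions, and [18] treats policy-relevant effects in an IV model, with estimation rates.

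General rates for set estimators assume a polynomial lower bound on the criterion function [5]. Proposition 5.3 proves an error bound that plays this role. Bellot [4] studies the instability of identified effects under poor overlap, whereas overlap is uniform in our counterexample. Ideas borrowed for the proofs are credited where they are used.

**Organization of this paper.** Section 2 defines the model classes. Section 3 gives the approximation and compactness results, which lead to sharp consistency in Section 4. Section 5 presents the counterexample and then the rates. All proofs are in the appendix.

## 2 Preliminary

Let $\mathcal G$ be an acyclic directed mixed graph on $V_1,\dots,V_{n_V}$, listed in topological order. A *$C^2$-component* [20] is a maximal set of nodes that are pairwise joined by bidirected edges. It may be a singleton. Let $\mathcal D$ be the collection of these components and $n_U=|\mathcal D|$.

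Put $I=[-K,K]$. A continuous variable takes values in $\mathcal V_i=I^{d_i}$, and we set $\mathcal Y_i=\mathcal V_i$. A categorical variable takes values in $\mathcal V_i=\{1,\dots,n_i\}$ with $n_i\ge2$, and $\mathcal Y_i$ is the probability simplex in $\mathbb R^{n_i}$. The parents of $V_i$ take values in $\mathcal X_i=\prod_{j\in\mathrm{pa}(i)}\mathcal V_j$.

**Definition 2.1 (Lipschitz SCM).** An SCM consists of independent latent variables $U_D\in I^{\ell_D}$, $D\in\mathcal D$, and Borel mechanisms $f_i:\mathcal X_i\times\prod_{D\ni i}I^{\ell_D}\to\mathcal Y_i$. A continuous $V_i$ equals the output of $f_i$. A categorical $V_i$ is drawn from that output using independent noise. For $L>0$ and $\Lambda\in(0,\infty]$, the class $\mathcal M(L,\Lambda)$ contains all SCMs, with any latent distributions, such that

$$
\|f_i(x,u)-f_i(x',u')\|\le L\|x-x'\|+\Lambda\|u-u'\|. \tag{3}
$$

Here $\|\cdot\|$ is the $1$-norm and $\infty\cdot0=0$.

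The class studied in [17] is $\mathcal M(L,L)$, with fixed latent dimensions $\ell_D$. The class $\mathcal M(L,\infty)$ restricts only the dependence on observed parents, and for it we take $\ell_D=1$. Every standard Borel space embeds measurably in $I$, so this class allows latent variables of any finite or countable dimension. It also allows private noise at each node.

**Definition 2.2 (Sharp bound).** Fix a treatment set $\boldsymbol T$, a Lipschitz function $F$, and a finite signed measure $\mu_T$ on treatment values. Writing $\boldsymbol V(t)$ for the variables under the intervention $\boldsymbol T=t$, let

$$
\theta(M)=\int\mathbb E_M[F(\boldsymbol V(t))]\,\mu_T(dt).
$$

Let $P^M$ be the observational law of $M$, and suppose $P^*=P^{M^*}$ for some $M^*\in\mathcal M(L,\Lambda)$. For $a\ge0$, define

$$
\Theta(a)=\{\theta(M):M\in\mathcal M(L,\Lambda),\ W(P^M,P^*)\le a\},\qquad \underline F^L(a)=\inf\Theta(a).
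$$

The identified set is $\Theta(0)$, and the sharp lower bound is $\underline F^L=\underline F^L(0)$.

Average treatment effects are of this form. Upper bounds follow by replacing $F$ with $-F$.

**Notations.** We write $W$ for the Wasserstein-1 distance, $S_\lambda$ for the Sinkhorn distance, and $\mathrm{TV}$ for total variation. Densities and the function norm $\|\cdot\|_{L^1}$ refer to the uniform probability measure $\nu$ on the relevant space. The total dimension of the continuous observed variables is $d\ge0$, and

$$e(n)=n^{-1/\max\{d,2\}}\log n.$$

Constants $c,C>0$ may change from line to line. They depend only on the graph, the spaces above, $L$, $\Lambda$, $F$ and $\mu_T$. For the results of Section 5 they may also depend on the stated regularity constants of $P^*$.

## 3 Uniform Approximation by Neural Causal Models

The proof of (2) approximates the true model. To reach the sharp bound we must approximate an extremal model, whose latent distributions may be singular. We must also do so without leaving the class.

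**Definition 3.1 (Neural Causal Model).** For $N\ge2$, let $\Lambda_N=\Lambda$ if $\Lambda<\infty$, and $\Lambda_N=N\max_i\operatorname{diam}(\mathcal Y_i)/(2K)$ otherwise. The class $\mathrm{NCM}_N$ contains the SCMs with the following two properties.

1. $U_D=g_D(Z_D)$, where the $Z_D$ are independent and uniform on $[0,1]$. Each $g_D:[0,1]\to I^{\ell_D}$ is a $2K\ell_DN^2$-Lipschitz ReLU network with one hidden layer of width $2N$.
2. Each $f_i$ is a ReLU network that maps its domain into $\mathcal Y_i$ and satisfies (3) with constants $(L,\Lambda_N)$. Its depth is at most $C_{\rm net}$ and its width is at most $C_{\rm net}N^{d_i^{\rm in}}$. Here $d_i^{\rm in}$ is its input dimension and $C_{\rm net}$ is a sufficiently large constant.

Thus $\mathrm{NCM}_N\subset\mathcal M(L,\Lambda)$. Compared with [17], the latent generators are shallow and the mechanisms use $L$ in place of $\hat L$. Our proofs also apply to any larger architecture with the same range and Lipschitz constraints.

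**Theorem 3.2.** *For every $M\in\mathcal M(L,\Lambda)$ and $N\ge2$, there is $\hat M\in\mathrm{NCM}_N$ with*

$$W(P^{\hat M},P^M)+|\theta(\hat M)-\theta(M)|\le C\,e(N).$$

The proof first samples the latent variables, in the spirit of [11]. It then interpolates the mechanisms on the Kuhn triangulation, as in [21]. The regularity-preserving property of this interpolation was used by Hong and Kratsios [12]; see also [7] for approximation without loss in the Lipschitz constant.

We also need to know that limits of models are again models.

**Proposition 3.3.** *For every $\Lambda\in(0,\infty]$, the set $\{(P^M,\theta(M)):M\in\mathcal M(L,\Lambda)\}$ is compact, with the metric $W$ on the first coordinate.*

For $\Lambda<\infty$, this is the compactness argument of [17]. For finite observed spaces, compactness follows from bounds on latent cardinalities [16]. Neither argument covers $\Lambda=\infty$ with continuous variables. We use arrays of latent copies, as in the inflation method [14], together with the Aldous–Hoover theorem.

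## 4 Sharp Consistency of Neural Causal Partial Identification

Let $P_n^*$ be the empirical distribution of $n$ independent observations from $P^*$. An NCM is simulated from a uniform vector in $[0,1]^q$, where $q=n_U+n_V$. The first $n_U$ coordinates are the $Z_D$. Each categorical node uses one of the other coordinates for inverse distribution function sampling. We draw $m$ such vectors once, and let $P_m^M$ be the empirical distribution that they produce under $M$. The estimators are

$$
\Theta_n=\{\theta(M):M\in\mathrm{NCM}_N,\ S_{\lambda_n}(P_m^M,P_n^*)\le\alpha_n\},\qquad F_n=\inf\Theta_n, \tag{4}
$$

where $N$ and $m$ may depend on $n$. As in [17], we study the global optimum, with the objective evaluated under the model.

**Theorem 4.1.** *Let $\mathcal G$ be any graph, $\Lambda\in(0,\infty]$, and $M^*\in\mathcal M(L,\Lambda)$. There is a constant $C_0$, independent of $M^*$, with the following property. Suppose $m\ge n\ge2$, $N\ge2$, and*

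$$
\alpha_n\ge C_0\Big\{e(n)+e(N)+\big(N^3m^{-1/q}\log m\big)^{1/2}+\lambda_n\log(nm)\Big\}. \tag{5}
$$

*Then, with probability at least $1-n^{-2}$, we have $\Theta_n\subset\Theta(2\alpha_n)$, and every point of $\Theta(0)$ is within $\alpha_n$ of $\Theta_n$. On this event,*

$$
\underline F^L(2\alpha_n)\le F_n\le\underline F^L+\alpha_n. \tag{6}
$$

*If also $\alpha_n\to0$, then almost surely $\Theta_n\to\Theta(0)$ in Hausdorff distance and*

$$\lim_{n\to\infty}F_n=\underline F^L.$$

Taking $\Lambda=L$ replaces the interval in (2) by the single point $\underline F^L$, under weaker assumptions. Moreover, $F_n-\alpha_n$ is a lower confidence bound for the entire identified set, uniformly over the class.

The right side of (5) decays polynomially with $m=n$, $N=\lceil n^{1/(4q)}\rceil$ and $\lambda_n=1/n$. With more simulation, for instance $N=n$ and $m=n^{5q}$, one may take $\alpha_n=Ce(n)$. The exponent then depends only on the observed dimension.

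## 5 Convergence Rates under Unobserved Confounding

By (6), a rate follows from a bound on $\underline F^L-\underline F^L(a)$. In this section we take $\Lambda=\infty$ unless stated otherwise.

A *kernel* at node $i$ is a Borel function $k(v\mid x)$ that is a probability density in $v\in\mathcal V_i$ for every $x\in\mathcal X_i$. It is *$L$-admissible* if it is the conditional density generated by a random $L$-Lipschitz map $\mathcal X_i\to\mathcal Y_i$. A model is in *kernel form* if, given the shared latent variables, each node uses independent private noise to sample from a kernel $k_i(\cdot\mid\cdot,u)$. Here $u=(u_D)_{D\ni i}$, and $k_i$ is jointly Borel.

**Assumption 5.1.** The continuous observed variables are scalar. The true model has a kernel form such that, for all $i$ and $u$:

1. (Overlap) $k_i^*(v\mid x,u)\ge\delta>0$.
2. (Smoothness) $k_i^*$ is twice continuously differentiable in the continuous coordinates of $(v,x)$. The function and these derivatives are bounded by $\Gamma$.
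3. (Slack) $k_i^*(\cdot\mid\cdot,u)$ is $L_0$-admissible, where $L_0<L$.

This assumption concerns only the true model. The models competing in (1) and (4) may be singular and may violate overlap. The estimator does not use $\delta$, $\Gamma$ or $L_0$.

Without confounding, overlap yields a rate [17, Corollary 4.4]. With confounding, even Assumption 5.1 can be insufficient.

**Theorem 5.2.** *Take any bidirected graph with two distinct intersecting $C^2$-components. Let $L>2$ and $\Lambda\in[1/K,\infty]$, and let all variables be binary. One can add two edges $X\leftarrow T\to Y$ so that the following holds for $\theta=\mathbb P(Y(0)=1)$. There is a family $\mathcal P$ of laws generated by models in $\mathcal M(L,\Lambda)$, satisfying Assumption 5.1 with common constants, such that for every $n$ and every estimator $\hat F_n$,*

$$\sup_{P\in\mathcal P}P^{\otimes n}\big(|\hat F_n-\underline F^L[P]|\ge1/6\big)\ge1/2.$$

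*Here $\underline F^L[P]$ is the sharp bound at $P$.*

In this example, two separated families of models explain the same data. One of them becomes infeasible after an arbitrarily small change in the distribution.

Disjoint components behave differently, because all nodes of a component can use their common latent variable to select one of several mechanisms together. Such graphs are often called quasi-Markovian. They include the IV and front-door graphs. Put

$$\gamma=\frac1{(d+1)(2d+1)}.$$

Our statements are strongest under the following condition.

> **(E)** No categorical variable has a continuous parent in its own $C^2$-component.

Condition (E) holds if all variables are continuous or all are categorical. It also holds in the IV graph with a continuous outcome, whatever the types of the treatment and the instrument.

**Proposition 5.3 (From approximate to exact fit).** *Suppose the $C^2$-components are pairwise disjoint and Assumption 5.1 holds. Let $M\in\mathcal M(L,\infty)$ satisfy $W(P^M,P^*)\le a$, where $0<a\le c$. Then there is $M''\in\mathcal M((1+Ca^\gamma)L,\infty)$ with*

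$$P^{M''}=P^*,\qquad|\theta(M'')-\theta(M)|\le Ca^\gamma.$$

*Under (E), one can take $M''\in\mathcal M(L,\infty)$.*

**Theorem 5.4.** *Suppose the $C^2$-components are pairwise disjoint, Assumption 5.1 holds, and the estimator is tuned as in Theorem 4.1. Let $\epsilon_n=C\alpha_n^\gamma$. With probability at least $1-n^{-2}$,*

$$\underline F^{(1+\epsilon_n)L}-\epsilon_n\le F_n\le\underline F^L+\alpha_n. \tag{7}$$

1. *Under (E), on the same event, $|F_n-\underline F^L|\le C\alpha_n^\gamma$.*
2. *Without (E), for each $P^*$ and Lebesgue-almost every $L>L_0$, we have $|F_n-\underline F^L|=O(\alpha_n^\gamma)$ almost surely when $\alpha_n\to0$.*

The example in Theorem 5.2 satisfies (E). So, under Assumption 5.1 and (E), a confounding pattern admits uniform rates for all directed structures and variable types if and only if its $C^2$-components are disjoint. For categorical models $\gamma=1$, and the rate can be made $n^{-1/2}\log n$.

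In other graphs, a rate may still hold at a particular distribution. Call a sequence of statistics $\hat F_j$, based on $j$ observations, *honest* if

$$(P^M)^{\otimes j}\big(\hat F_j\le\theta(M)\big)\ge0.9\qquad\text{for all }M\in\mathcal M(L,\infty)\text{ and }j\ge4.$$

By Theorem 4.1, $F_n-\alpha_n$ is honest.

**Theorem 5.5.** *Let $\mathcal G$ be any graph and let $P^*$ have a Lipschitz density. Suppose an honest sequence satisfies $\hat F_j\ge\underline F^L-\beta_j$ with $P^*$-probability at least $1/2$ for all $j\ge4$, where $\beta_j\ge0$. If the estimator is tuned as in Theorem 4.1 and $\alpha_n$ is sufficiently small, then with probability at least $1-n^{-2}$,*

$$|F_n-\underline F^L|\le\beta_{j_n}+C\alpha_n^{1/(d+1)},\qquad j_n=\lfloor c\,\alpha_n^{-1/(d+1)}\rfloor.$$

*In particular, $\beta_j=O(j^{-b})$ implies $|F_n-\underline F^L|=O(\alpha_n^{\min\{b,1\}/(d+1)})$.*

This theorem needs neither overlap nor scalar variables.

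## 6 Conclusion

Lipschitz-regularized NCMs can recover the sharp identified set in every graph, with arbitrary latent distributions. Uniform rates depend on the confounding pattern: disjoint components give polynomial rates, while intersecting components can rule out uniform consistency for every method.

The rate results have limits. They concern $\mathcal M(L,\infty)$; for a prescribed latent dimension and finite $\Lambda$, we obtain consistency and coverage but no two-sided rate. We do not claim that $\gamma$ is optimal, and in the unconfounded setting of [17, Corollary 4.4] the exponent $1/2$ is available. We also do not know whether the exceptional values of $L$ in Theorem 5.4(2) can occur.

## A Proof of Approximation Theorems

Let $\mathcal R$ be the set of tuples $r=(r_i)_i$ of $L$-Lipschitz maps $r_i:\mathcal X_i\to\mathcal Y_i$. Give it the metric $\|r-r'\|=\sum_i\sup_x\|r_i(x)-r_i'(x)\|$. It is compact by the Arzelà–Ascoli theorem.

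The *response vector* of $M$ is the random element $R=(f_i(\cdot,(U_D)_{D\ni i}))_i$ of $\mathcal R$. A fixed $r$ defines an observational law $P^r$ and a value $\theta(r)$, and we have $P^M=\mathbb EP^R$ and $\theta(M)=\mathbb E\theta(R)$. The following is a variant of [17, Theorem 3.3].

**Lemma A.1.** *For any coupling of the response vectors $R,R'$ of $M,M'\in\mathcal M(L,\infty)$,*

$$W(P^M,P^{M'})+|\theta(M)-\theta(M')|\le C\,\mathbb E\|R-R'\|.$$

*Proof.* Condition on $(R,R')=(r,r')$. Run both models in topological order, under the same intervention or under none. Use a maximal coupling at each categorical node. Then

$$\mathbb E\|V_i-V_i'\|\le C\Big(\|r-r'\|+L\sum_{j<i}\mathbb E\|V_j-V_j'\|\Big).$$

By induction, $\mathbb E\|\boldsymbol V-\boldsymbol V'\|\le C\|r-r'\|$, uniformly over interventions. Now average over $(R,R')$ and use that $F$ is Lipschitz and $\mu_T$ is finite. ∎

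### A.1 Proof of Theorem 3.2

We use [10, Theorem 1] in the following form. If $\mu$ is supported in a fixed bounded subset of $\mathbb R^k$ and $\mu_N$ is its empirical measure, then for $N\ge2$,

$$\mathbb EW(\mu_N,\mu)\le CN^{-1/\max\{k,2\}}\log N. \tag{8}$$

The observed space is a finite union of $d$-dimensional cubes and has a bi-Lipschitz embedding in $\mathbb R^{\max\{d,1\}}$. On it, (8) gives the bound $Ce(N)$.

**Step 1: Sample the latent variables.** For each $D$, draw independent copies $u_{D,a}$, $a\in\mathbb Z_N$, of $U_D$, independently across $D$. Let $M_N$ have the mechanisms of $M$ and independent latent variables that are uniform on these lists.

The index set $\mathbb Z_N^{\mathcal D}$ is a disjoint union of diagonals $\{b+s(1,\dots,1):s\in\mathbb Z_N\}$. Along one diagonal, the response vectors $R_1,\dots,R_N$ are independent copies of $R$. The measure $N^{-1}\sum_sP^{R_s}$ is therefore a conditional expectation of the empirical measure of $N$ independent draws from $P^M$. Also, $P^{M_N}$ is the average of these measures over the diagonals. Convexity of $W$ and (8) give

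$$\mathbb EW(P^{M_N},P^M)\le Ce(N).$$

The same averaging gives $\mathbb E|\theta(M_N)-\theta(M)|\le CN^{-1/2}$. Fix a realization for which the sum of the two errors is at most $Ce(N)$.

If $\Lambda=\infty$, relabel the $N$ entries of each list by the $N$ equally spaced points of $I$, including its endpoints. The law of the response vector is unchanged. On these latent values, the mechanisms satisfy (3) with constants $(L,\Lambda_N)$.

**Step 2: Interpolate the mechanisms.** Take the grid with $N$ equally spaced points in each continuous or latent coordinate, and with the integer labels in each categorical coordinate. Split each grid cell into the simplices obtained by ordering its rescaled coordinates. Let $\hat f_i$ agree with $f_i$ on the grid and be affine on each simplex. In grid units,

$$\hat f_i(y)=\sum_{g\in\text{grid}}f_i(g)\,\varphi(y-g),\qquad\varphi(y)=\big(1-\max_ly_l^+-\max_ly_l^-\big)^+.$$

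This is a ReLU network of the size allowed in Definition 3.1. Its values lie in the convex set $\mathcal Y_i$.

The vertices of each simplex form a lattice path with one step in every coordinate direction. Each partial derivative of $\hat f_i$ is thus a difference quotient of $f_i$ between neighboring grid points. Its norm is at most $L$ in a parent direction and at most $\Lambda_N$ in a latent direction. Changing one coordinate at a time proves (3) for $\hat f_i$.

A grid point with positive weight at $y$ is within one grid step of $y$ in each coordinate. It agrees with $y$ in every coordinate where $y$ already lies on the grid. Hence $\|\hat f_i(x,u)-f_i(x,u)\|\le C/N$ for all $x\in\mathcal X_i$ and all latent values $u$ of $M_N$. This holds for both finite and infinite $\Lambda$.

**Step 3: Generate the latent variables.** Let $g_D$ equal the $a$-th listed value on $[(a-1)/N,\ a/N-N^{-2}]$. Interpolate linearly between these intervals and keep $g_D$ constant after the last one. This function has at most $2N$ knots and satisfies Definition 3.1.

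The resulting NCM can be coupled with $M_N$ so that their latent variables agree with probability at least $1-n_U/N$. By Lemma A.1, Steps 2 and 3 add an error of at most $C/N$. ∎

### A.2 Proof of Proposition 3.3

Take a sequence $M_s$ in the class. By Lemma A.1, it suffices to find a subsequence whose response vectors converge in law to the response vector of a model in the class.

If $\Lambda<\infty$, choose a subsequence along which the mechanisms converge uniformly and the latent laws converge weakly. The limits define the required model.

Suppose $\Lambda=\infty$. For each $s$, take independent copies $U_{D,1},U_{D,2},\dots$ of every latent variable. For $a\in\mathbb N^{\mathcal D}$, let $R_a^{(s)}$ be the response vector at $(U_{D,a_D})_D$. Since $\mathcal R$ is compact, a subsequence of these arrays converges in law to an array $(R_a)$. Put $\mathcal D_i=\{D:i\in D\}$. Three properties pass to the limit:

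1. The law is invariant under separate finite permutations of each index.
2. $R_{\mathbf1}$ and $R_{\mathbf2}$ are independent, where $\mathbf1=(1,\dots,1)$ and $\mathbf2=(2,\dots,2)$.
3. The $i$-th entries of $R_a$ and $R_b$ agree almost surely if $a_D=b_D$ for all $D\in\mathcal D_i$.

The Aldous–Hoover theorem for separately exchangeable arrays [13, Chapter 7] states that an array with values in a standard Borel space and with property 1 can be represented in law as

$$R_a=\Phi\big((\xi_{J,a_J})_{J\subset\mathcal D}\big).$$

Here $\Phi$ is Borel, $a_J=(a_D)_{D\in J}$, and all the variables $\xi_{J,a_J}$ are independent and uniform. Write $\xi_J$ for those used by $R_{\mathbf1}$.

Given $\xi_\emptyset$, the vectors $R_{\mathbf1}$ and $R_{\mathbf2}$ are independent and identically distributed. Property 2 therefore gives $\operatorname{Var}(\mathbb E[\psi(R_{\mathbf1})\mid\xi_\emptyset])=0$ for every continuous $\psi$. Using a countable dense set of such functions, the conditional law of $R_{\mathbf1}$ almost surely equals its unconditional law.

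Fix $i$, and let $b_D=1$ for $D\in\mathcal D_i$ and $b_D=2$ otherwise. Passing from $R_{\mathbf1}$ to $R_b$ resamples exactly the $\xi_J$ with $J\not\subset\mathcal D_i$. By property 3, this leaves the $i$-th entry unchanged. That entry is thus almost surely a Borel function of $(\xi_J)_{J\subset\mathcal D_i}$, with values in the $L$-Lipschitz maps.

Now fix a typical value of $\xi_\emptyset$, order $\mathcal D$, and set $U_D=(\xi_J:J\ne\emptyset,\ \min J=D)$. These variables are independent, and node $i$ needs only those with $D\in\mathcal D_i$. They define a model in $\mathcal M(L,\infty)$ whose response vector has the law of $R_{\mathbf1}$. ∎

## B Proof of Consistency

**Lemma B.1.** *Let $\nu_m$ be the empirical measure of the simulation noise in $[0,1]^q$. Then*

$$\sup_{M\in\mathrm{NCM}_N}W(P_m^M,P^M)\le C\big(N^3W(\nu_m,\nu)\big)^{1/2}.$$

*Proof.* The response vector of an NCM is $CN^3$-Lipschitz in the noise. Couple $\zeta\sim\nu$ and $\hat\zeta\sim\nu_m$ optimally, and put $t=(N^3W(\nu_m,\nu))^{1/2}$. By Markov's inequality, $N^3\|\zeta-\hat\zeta\|\le t$ outside an event of probability at most $t$.

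Suppose this inequality holds, and run the model on both noise vectors. Until the first categorical disagreement, all values and cumulative propensities differ by at most $Ct$. A first disagreement at node $i$ forces its noise coordinate in $\zeta$ to lie within $Ct$ of one of its cumulative propensities in the $\zeta$-run. That coordinate is uniform and independent of those propensities, so the latter event has probability at most $Ct$.

The two outputs are therefore within $Ct$ of each other outside an event of probability $Ct$. The observed space is bounded, so the claim follows. ∎

*Proof of Theorem 4.1.* Changing one of $n$ sample points changes the Wasserstein distance to the population law by at most $C/n$. By (8) and McDiarmid's inequality, with probability at least $1-n^{-2}$,

$$W(P_n^*,P^*)\le Ce(n),\qquad W(\nu_m,\nu)\le Cm^{-1/q}\log m.$$

For measures with at most $m$ and $n$ atoms, $|S_\lambda-W|\le2\lambda(\log(nm)+1)$ [17, Lemma E.5]. Combine these bounds with Lemma B.1. If $C_0$ is large enough, then on this event

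$$\sup_{M\in\mathrm{NCM}_N}\big|S_{\lambda_n}(P_m^M,P_n^*)-W(P^M,P^*)\big|\le\alpha_n/2. \tag{9}$$

Since $\mathrm{NCM}_N\subset\mathcal M(L,\Lambda)$, we get $\Theta_n\subset\Theta(2\alpha_n)$.

Conversely, let $M$ be in the class with $P^M=P^*$. For large $C_0$, Theorem 3.2 gives an NCM whose total error is at most $\alpha_n/2$. By (9), it is feasible in (4). This proves the finite-sample statements.

By Proposition 3.3, the sets $\Theta(a)$ are compact and decrease to $\Theta(0)$ as $a\downarrow0$. They therefore converge to it in Hausdorff distance. By the Borel–Cantelli lemma, almost surely the finite-sample statements hold for all large $n$. Both limits follow. ∎

## C Proof of Convergence Rates

### C.1 Counterexample (Theorem 5.2)

Two distinct intersecting maximal cliques contain nodes $X\leftrightarrow T\leftrightarrow Y$ with no bidirected edge between $X$ and $Y$. Add the edges $X\leftarrow T\to Y$. This three-node graph appears in [8]. Label the values $0,1$, and in the true models let all other variables be independent fair bits.

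In any compatible SCM, the pairs $\boldsymbol X=(X(0),X(1))$ and $\boldsymbol Y=(Y(0),Y(1))$ are independent, because $X$ and $Y$ share no latent variable. Let $\Pi$ be the compact set of laws of $(\boldsymbol X,\boldsymbol Y,T)$ with this independence. We say that $\mu\in\Pi$ *fits* $P$ if $(T,X(T),Y(T))\sim P$. Both the fitted law and $\theta$ are continuous in $\mu$.

**Step 1: Define the models.** Let $U\sim\mathrm{Ber}(1/4)$ and $U'\sim\mathrm{Ber}(3/4)$ be independent. With $\oplus$ denoting addition modulo 2, set

$$T=U\oplus U'\oplus\xi_T,\qquad X=U\oplus\xi_X,\qquad Y=U'\oplus T\oplus\xi_Y.$$

For $\epsilon,s\in[0,1/64]$, let $\xi_X,\xi_Y$ be independent $\mathrm{Ber}(\epsilon)$ noises. Node $T$ draws $\xi_T$ given $(U,U')$ so that

$$\mathbb P(\xi_T=1,\ U=u,\ U'=u')=\epsilon+s\,\mathbf 1\{(u,u')=(1,0)\}.$$

Call the law of $(T,X,Y)$ in this model $P_{\epsilon,s}$.

All flip probabilities lie in $[\epsilon,1/2]$. So for fixed $\epsilon>0$, Assumption 5.1 holds with $\delta=2\epsilon$ and $\Gamma=L_0=2$. Placing the latent values at $\pm K$ and interpolating the propensities multilinearly puts these models in $\mathcal M(L,1/K)$.

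The law $P_{0,s}$ is as follows.

| $(T,X,Y)$ | $(0,0,0)$ | $(0,1,1)$ | $(1,0,0)$ | $(1,1,1)$ | $(0,1,0)$ |
|---|---|---|---|---|---|
| Probability | $3/16$ | $3/16$ | $9/16$ | $1/16-s$ | $s$ |

**Step 2: There are two types of fit at $P_{0,0}$.** Let $\Sigma_X,\Sigma_Y\subset\{0,1\}^2$ be the supports of $\boldsymbol X,\boldsymbol Y$ under a fit. Since $X=Y$ almost surely, no element of $\Sigma_X$ has its bitwise complement in $\Sigma_Y$. Hence $|\Sigma_X|+|\Sigma_Y|\le4$. Each of the four potential outcomes takes both values. It follows that one support is $\{00,11\}$ and the other is $\{01,10\}$.

If $\Sigma_Y=\{01,10\}$, then $Y(0)=Y\oplus T$ and $\theta=3/4$. Otherwise $Y(0)=Y$ and $\theta=1/4$. By compactness of $\Pi$, there is $\bar s\in(0,1/64]$ such that

$$\text{every fit of }P_{\epsilon,s}\text{ with }\epsilon,s\le\bar s\text{ has }\theta\notin(1/3,2/3). \tag{10}$$

**Step 3: For small $s>0$, no fit of $P_{0,s}$ has $\theta\le1/2$.** Otherwise, a sequence of such fits with $s\downarrow0$ converges to a fit of $P_{0,0}$ with $\theta=1/4$. Late members of the sequence have $\Sigma_X\supset\{01,10\}$ and $\Sigma_Y\supset\{00,11\}$. Fix such a member.

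The outcomes $(0,0,1)$, $(1,0,1)$ and $(1,1,0)$ have probability zero. Pairing with $\boldsymbol Y=11$ shows that $00\notin\Sigma_X$. Pairing with $\boldsymbol X=01$ shows that $10\notin\Sigma_Y$. Thus $X(0)=0$ and $Y(0)=1$ force $\boldsymbol X=01$ and $\boldsymbol Y=11$, and then the observed outcome must be $(1,1,1)$. Writing $w_{xy}=\mathbb P(X(0)=x,Y(0)=y)$, we get $w_{01}\le1/16-s$.

On the other hand, $w_{00},w_{11}\ge3/16$. By independence,

$$w_{01}\Big(\frac{10}{16}-w_{01}\Big)\ge w_{01}w_{10}=w_{00}w_{11}\ge\frac9{256}.$$

This implies $w_{01}\ge1/16$, a contradiction.

**Step 4: The jump survives under overlap.** Fix $s_1\in(0,\bar s]$ to which Step 3 applies. By compactness, there is $\epsilon\in(0,\bar s]$ such that no fit of $P_{\epsilon,s_1}$ has $\theta\le1/2$. By (10), $\underline F^L[P_{\epsilon,s_1}]\ge2/3$.

The law $P_{\epsilon,0}$ is symmetric in $X$ and $Y$. Indeed, before the flips $\xi_X,\xi_Y$, each of the four outcomes with $X\ne Y$ has mass $\epsilon$, and these flips preserve symmetry. So the model with the roles of $X$ and $Y$ exchanged also generates $P_{\epsilon,0}$. It has $\theta=1/4+\epsilon/2$, which gives $\underline F^L[P_{\epsilon,0}]\le1/3$.

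Let $\mathcal P=\{P_{\epsilon,s}:0\le s\le s_1\}$. By (10), there are arbitrarily close $s,s'$ whose sharp bounds differ by at least $1/3$. For fixed $n$, their sample laws are arbitrarily close in total variation. The two events that $\hat F_n$ has error less than $1/6$ are disjoint. Their probabilities, each under its own law, therefore sum to at most $1+o(1)$ as $|s-s'|\to0$. The theorem follows. ∎

### C.2 Proof of Proposition 5.3

We use Lemmas D.1 and D.2 below. For a function $b(v\mid x)$ that has mean zero in $v$, let $[b]$ be the least $\eta\ge0$ such that

$$b\ge-\eta,\qquad\int|b(v\mid x)-b(v\mid x')|\,\nu(dv)\le\eta\|x-x'\|\quad\text{for all }x,x'. \tag{11}$$

By Lemma D.1, both $k_i^*+b$ and $1+b$ are $L$-admissible kernels whenever $[b]$ is below a fixed positive constant.

Since the components are disjoint, a model in kernel form has the density factorization of [19]:

$$p=\prod_{D\in\mathcal D}Q_D,\qquad Q_D(v)=\mathbb E\prod_{i\in D}k_i(v_i\mid v_{\mathrm{pa}(i)},U_D).$$

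Let $\mathcal Q_D$ be the set of factors obtained from $L$-admissible kernels. It contains the constant $1$. It is closed under mixtures, because $U_D$ can include the mixing variable.

**Proof Sketch.** We smooth $M$ and write each true factor as a mixture in which the smoothed factor of $M$ has weight close to one. The remaining mass must itself come from Lipschitz mechanisms, and the slack in the true model makes this possible. Mixing with a strictly feasible point is a classical route to error bounds [15]. Step 4 builds on Evans's use of perturbations of uniform kernels in discrete models [9].

**Step 1: Compare the factors.** Put $\rho=a^{1/(d+1)}$. Assumption 5.1 makes $p^*$ Lipschitz. Lemma D.2 gives a model $M'\in\mathcal M(L,\infty)$ in kernel form with

$$\|p'-p^*\|_{L^1}+|\theta(M')-\theta(M)|\le C\rho.$$

We claim that, for every $D$,

$$\|Q_D'-Q_D^*\|_{L^1}\le C\rho. \tag{12}$$

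For either model and $i\in D$, define

$$\kappa_i=\frac{\mathbb E\prod_{j\in D,\,j\le i}k_j}{\mathbb E\prod_{j\in D,\,j<i}k_j},$$

with $\kappa_i=1$ where the denominator vanishes. This is a probability density in $v_i$ that depends only on $v_1,\dots,v_i$. Almost everywhere, $Q_D=\prod_{i\in D}\kappa_i$, and the density of the first $i$ variables is $p_{\le i}=\prod_{j\le i}\kappa_j$. Moreover, $\delta\le\kappa_i^*\le\Gamma$. From

$$p^*_{<i}\,|\kappa_i'-\kappa_i^*|\le|p'_{\le i}-p^*_{\le i}|+\kappa_i'\,|p'_{<i}-p^*_{<i}|$$

we obtain $\|\kappa_i'-\kappa_i^*\|_{L^1}\le C\rho$. Finally,

$$Q_D'-Q_D^*=\sum_{i\in D}\Big(\prod_{j\in D,\,j<i}\kappa_j^*\Big)(\kappa_i'-\kappa_i^*)\Big(\prod_{j\in D,\,j>i}\kappa_j'\Big).$$

In each term the first product is bounded, and the last integrates to one over $v_{>i}$. This proves (12). We now fix $D$ and drop it from $Q_D'$ and $Q_D^*$.

**Step 2: Smooth by a shared random shift.** Let $h\in(0,1/2]$ be small. Let $\phi(z)=2(1-|z|/K)^+$. Add to $U_D$ independent variables $z_l$ with density $\phi$, one for each continuous node $l$ of the graph. Put

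$$\sigma_l(w)=(1-h)w+hz_l,\qquad I_l=\sigma_l(I)\subset I,$$

and let $\mathrm{pr}_l$ be the projection onto $I_l$. Define a coordinatewise map $\tau$ by

$$\tau_l=\begin{cases}\sigma_l^{-1}\circ\mathrm{pr}_l,&l\in D\text{ continuous},\\ \sigma_l,&l\notin D\text{ continuous},\\ \mathrm{id},&l\text{ categorical}.\end{cases}$$

For $i\in D$, replace the response $r_i$ by $\sigma_i\circ r_i\circ\tau$ if $i$ is continuous, and by $r_i\circ\tau$ if $i$ is categorical. This changes each response by at most $Ch$.

Continuous responses remain $L$-Lipschitz, since the factors $1-h$ and $(1-h)^{-1}$ cancel. Categorical responses are $L/(1-h)$-Lipschitz, and they remain $L$-Lipschitz under (E).

Given $z$, a factor $Q$ is transformed into

$$Q(\tau v)\prod_{l\in D\text{ continuous}}\frac{\mathbf 1\{v_l\in I_l\}}{1-h}. \tag{13}$$

Averaging over $z$ and changing variables gives the factor

$$\mathcal SQ(v)=\int Q(w)\prod_ls_l(v_l,w_l)\,\nu(dw), \tag{14}$$

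where

$$s_l(v,w)=\begin{cases}h^{-1}\phi\big((v-(1-h)w)/h\big),&l\in D\text{ continuous},\\ h^{-1}\phi\big((w-(1-h)v)/h\big),&l\notin D\text{ continuous},\\ n_l\mathbf 1\{v=w\},&l\text{ categorical}.\end{cases}$$

In all cases $\int s_l(v,w)\,\nu(dv)\le2$. For continuous $l$, the function $h^2s_l(\cdot,w)$ is bounded by $C$ and is $C$-Lipschitz.

**Step 3: Decompose the true factor.** We show that there are constants $C_1>0$ and $c_0\in(0,1)$, and factors $Q^{(1)},Q^{(2)}\in\mathcal Q_D$, such that

$$Q^*=\omega\,\mathcal SQ^*+(1-\omega)Q^{(1)},\qquad\omega=(1-C_1h)^{|D|}, \tag{15}$$

$$Q^*=c_0+(1-c_0)Q^{(2)}. \tag{16}$$

Fix $i\in D$, $u$ and $z$, and write $k^*=k_i^*(\cdot\mid\cdot,u)$. Let $\mathrm{pr}$ apply $\mathrm{pr}_l$ to the continuous parents that lie in $D$ and fix the other parents. Put

$$b(v\mid x)=k^*(v\mid\tau x)-k^*(v\mid\mathrm{pr}\,x).$$

On the range of $\mathrm{pr}$, the map $\tau$ is affine, and its values and derivative are within $Ch$ of those of the identity. By smoothness, $b$ and its derivatives in the continuous coordinates of $x$ are $O(h)$ there. Also, $b(v\mid x)=b(v\mid\mathrm{pr}\,x)$, and distinct categorical labels are at least one apart. So $|b|\le Ch$, and $b$ is $Ch$-Lipschitz in $x$ everywhere. For small $h$, the kernel $k^*+b$ is therefore $L$-admissible.

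If $i$ is categorical, set $\tilde k=k^*+b$. If $i$ is continuous, let $\tilde k$ be the image of $k^*+b$ under the contraction $\sigma_i$:

$$\tilde k(v\mid x)=\frac{\mathbf 1\{v\in I_i\}}{1-h}\,(k^*+b)(\tau_iv\mid x).$$

In both cases $\tilde k$ is $L$-admissible.

We claim that $[k^*-\tilde k]\le Ch$. This is immediate for categorical $i$. For continuous $i$ and $v\in I_i$, we have $|\tau_iv-v|\le Ch$. By smoothness, $k^*-\tilde k$ is then $O(h)$ and $Ch$-Lipschitz in $x$. The complement of $I_i$ has measure $h$. On it the difference equals $k^*$, which is nonnegative and $C$-Lipschitz in $x$. This verifies both parts of (11).

With $\eta=C_1h$, write

$$k^*=(1-\eta)\tilde k+\eta\Big(k^*+\frac{1-\eta}{\eta}(k^*-\tilde k)\Big).$$

If $C_1$ is large and $C_1h<1$, the function in parentheses is an $L$-admissible kernel. Multiply these identities over $i\in D$ and average over $(u,z)$. Every term of the expansion lies in $\mathcal Q_D$.

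The term $\prod_i\tilde k_i$ has weight $\omega$. It vanishes unless $v_l\in I_l$ for all continuous $l\in D$. In that case $\mathrm{pr}$ acts trivially, so $(k^*+b)(\cdot\mid x)=k^*(\cdot\mid\tau x)$. Its average over $u$ is thus (13) with $Q=Q^*$. This proves (15).

For (16), take a small constant $c$ and expand in the same way the identities

$$k^*=c\cdot1+(1-c)\Big(k^*+\frac c{1-c}(k^*-1)\Big).$$

This gives $c_0=c^{|D|}$.

**Step 4: Realize the remaining difference.** Let $\Psi=\mathcal S(Q^*-Q')$. We show that

$$1+t\Psi\in\mathcal Q_D\qquad\text{whenever }0\le t\le c\,h^{2d}/\rho. \tag{17}$$

Let $E_j$ denote averaging over $v_j$. Call $B\subset D$ *closed* if it contains every parent in $D$ of each of its members. Both $\mathcal SQ^*$ and $\mathcal SQ'$ are mixtures of products of kernels. For closed $B$, we can integrate out $D\setminus B$ in reverse topological order. It follows that $(\prod_{j\in D\setminus B}E_j)\Psi$ depends only on the coordinates in $B\cup\mathrm{pa}(B)$, and that it is zero if $B=\emptyset$. Hence

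$$\Psi=\sum_{\emptyset\ne A\subset D}\Psi_A,\qquad\Psi_A=\prod_{j\in A}(1-E_j)\prod_{j\in D\setminus A}E_j\,\Psi.$$

Fix $A$. Let $B$ be the smallest closed set containing $A$, and let $O=\mathrm{pa}(B)\setminus D$. By the preceding observation, $\Psi_A$ depends only on the coordinates in $A\cup O$. It is therefore unchanged by averaging over all other coordinates. Applying these operations to (14) and using (12), we obtain

$$\Psi_A(v)=\int H_A(w)\prod_{l\in A\cup O}\psi_l(v_l)\,\nu(dw),\qquad\|H_A\|_{L^1}\le Ch^{-2d}\rho. \tag{18}$$

Here $\psi_l$ is $(1-E_l)s_l(\cdot,w_l)$ for $l\in A$ and $s_l(\cdot,w_l)$ for $l\in O$, multiplied by $h^2$ when $l$ is continuous. These functions are bounded and Lipschitz, uniformly in $w$ and $h$.

For $l\in B\setminus A$, draw independent uniform phases $\vartheta_l\in[0,2\pi]$ and put

$$\psi_l(v_l)=\sqrt2\cos(\vartheta_l+2\pi v_l/m_l),$$

where $m_l=2K$ for continuous $l$ and $m_l=n_l$ for categorical $l$. Then $E_l\psi_l=0$ for every phase, and $\mathbb E_\vartheta\psi_l(v_l)^2=1$ for every $v_l$.

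Each $l\in(B\setminus A)\cup O$ has a child in $B$. Choose one and call it $\chi(l)$. For $j\in B$, define

$$b_j=c_1\,\psi_j(v_j)\prod_{l:\,\chi(l)=j}\psi_l(v_l).$$

This function depends only on $v_j$ and its parents, and it has mean zero in $v_j$. For a small constant $c_1$, both $1+b_j$ and $1-b_j$ are $L$-admissible kernels. In $\prod_{j\in B}b_j$, each function with a random phase occurs exactly twice. So

$$\mathbb E_\vartheta\prod_{j\in B}b_j=c_1^{|B|}\prod_{l\in A\cup O}\psi_l.$$

We may assume $\|H_A\|_{L^1}>0$. Let the latent variable draw $w$ with density $|H_A|/\|H_A\|_{L^1}$ and draw the phases. Let it also draw signs $(\xi_j)_{j\in B}$, uniformly subject to $\prod_j\xi_j=\operatorname{sign}H_A(w)$. Use the kernel $1+\xi_jb_j$ at $j\in B$, and the kernel $1$ on $D\setminus B$.

Given $w$ and the phases, every nonempty proper subproduct of the signs has mean zero. The resulting factor is therefore

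$$1+c_1^{|B|}\,\Psi_A/\|H_A\|_{L^1}\in\mathcal Q_D.$$

Mix these factors over $A$, with weights $t\|H_A\|_{L^1}c_1^{-|B|}$. By (18), the weights sum to at most one in the range of (17). Giving the remaining weight to the constant factor proves (17).

**Step 5: Assemble the model.** Add $1-h$ times (15) to $h$ times (16), and substitute $\mathcal SQ^*=\mathcal SQ'+\Psi$. This gives

$$
\begin{aligned}
Q^*={}&(1-h)\omega\,\mathcal SQ'+(1-h)(1-\omega)\,Q^{(1)}\\
&+h(1-c_0)\,Q^{(2)}+hc_0\Big(1+\frac{(1-h)\omega}{hc_0}\Psi\Big).
\end{aligned} \tag{19}
$$

Choose $h=C_2\rho^{1/(2d+1)}=C_2a^\gamma$, with $C_2$ large. By (17), the last factor in (19) belongs to $\mathcal Q_D$. The earlier smallness conditions on $h$ hold when $a\le c$.

Define $M''$ by letting each $U_D$ independently select one of the four factors in (19), with the displayed weights. On the first branch, use the shifted responses of $M'$ from Step 2. The observational density of $M''$ is $\prod_DQ_D^*=p^*$. Its responses are $L/(1-h)$-Lipschitz, and they are $L$-Lipschitz under (E).

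With probability at least $1-Ch$, every component selects the first branch. On that event, the responses of $M''$ are within $Ch$ of those of $M'$ under the natural coupling. Lemma A.1, applied with $2L$, gives $|\theta(M'')-\theta(M')|\le Ch$. Together with Step 1, this completes the proof. ∎

### C.3 Proof of Theorems 5.4 and 5.5

*Proof of Theorem 5.4.* Work on the event of Theorem 4.1. If $\alpha_n$ is small, Proposition 5.3 with $a=2\alpha_n$ gives

$$\underline F^L(2\alpha_n)\ge\underline F^{(1+\epsilon_n)L}-\epsilon_n.$$

Under (E), it gives the same inequality with $\underline F^L$ on the right. If $\alpha_n$ is not small, both inequalities hold after increasing $C$, because $|\theta|$ is bounded uniformly over all models. Now (6) yields (7) and part 1.

The function $L\mapsto\underline F^L$ is nonincreasing, so it has a finite derivative almost everywhere. At such a point, $\underline F^L-\underline F^{(1+\epsilon_n)L}=O(\epsilon_n)$. Part 2 follows from (7) and the Borel–Cantelli lemma. ∎

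*Proof of Theorem 5.5.* We use Le Cam's two-point argument. Put $a=2\alpha_n$. By Proposition 3.3, some model $M$ attains $\underline F^L(a)$. Let $M'$ be the model given by Lemma D.2.

If the constant in $j_n$ is small enough, then $j_n\mathrm{TV}(P^{M'},P^*)\le0.1$. Honesty at $M'$ implies that $\hat F_{j_n}\le\theta(M')$ with $P^*$-probability at least $0.8$. This event must intersect the event $\hat F_{j_n}\ge\underline F^L-\beta_{j_n}$. Therefore

$$\underline F^L-\beta_{j_n}\le\theta(M')\le\underline F^L(a)+Ca^{1/(d+1)}.$$

Combining this with (6) proves the theorem. ∎

## D Technical Lemmas

**Lemma D.1 (Perturbation of kernels).** *Let node $i$ be categorical or scalar continuous. Let $k\ge\delta$ be an $L_0$-admissible kernel, with $L_0<L$. There is $\eta_0>0$, depending only on $\delta,L_0,L,K$, such that $k+b$ is an $L$-admissible kernel whenever $b$ has mean zero in $v$ and $[b]\le\eta_0$ in the sense of (11).*

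*Proof.* If $\eta_0\le\delta$, then $k+b$ is a kernel. A categorical kernel is $L$-admissible exactly when $x\mapsto k(\cdot\mid x)$ is $L$-Lipschitz in $L^1(\nu)$. So in that case it suffices to take also $\eta_0\le L-L_0$.

For a continuous node, let $G_k(v\mid x)=\int_{w\le v}k(w\mid x)\,\nu(dw)$ for $v\in\mathbb R$. A kernel is $L$-admissible exactly when

$$G_k(v\mid x)\le G_k(v+L\|x-x'\|\mid x')\qquad\text{for all }v,x,x'. \tag{20}$$

Indeed, a random $L$-Lipschitz response implies (20). Conversely, (20) makes every conditional quantile $L$-Lipschitz in $x$, and the quantile at a uniform level generates the kernel. This construction is jointly measurable in any latent parameter.

Put $s=\|x-x'\|$. Inequality (20) for $k+b$ is trivial unless $-K\le v\le v+Ls\le K$. In that range,

$$G_k(v+Ls\mid x')-G_k(v\mid x)\ge G_k(v+Ls\mid x')-G_k(v+L_0s\mid x')\ge\frac{\delta(L-L_0)s}{2K},$$

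while

$$G_b(v+Ls\mid x')-G_b(v\mid x)\ge-\eta_0\Big(\frac L{2K}+1\Big)s.$$

The sum is nonnegative for small $\eta_0$. ∎

**Lemma D.2 (From Wasserstein to total variation).** *Let $\mathcal G$ be any graph and let $P^*$ have a Lipschitz density $p^*$. Suppose $M\in\mathcal M(L,\infty)$ and $W(P^M,P^*)\le a$, where $0<a\le2^{-d-1}$. Then there is $M'\in\mathcal M(L,\infty)$ in kernel form, with bounded kernels and density $p'$, such that*

$$\|p'-p^*\|_{L^1}+|\theta(M')-\theta(M)|\le Ca^{1/(d+1)}.$$

*Proof.* We add noise at scales that increase along the topological order, so that each node's noise masks the noise inherited from its parents.

Put $\rho=a^{1/(d+1)}$. List the continuous nodes as $i_1<\dots<i_J$, where $J\le d$, and set $h_{i_j}=\rho^{J+1-j}$. Define $M'$ by replacing each continuous response $r_i$ with $(1-h_i)r_i+h_i\xi_i$, where $\xi_i$ is private noise, uniform on $I^{d_i}$. This model is in $\mathcal M(L,\infty)$ and has a kernel form with bounded kernels. By Lemma A.1, $|\theta(M')-\theta(M)|\le C\rho$.

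Let $\mathcal K$ be the Markov kernel that takes a complete observed vector and independently replaces each continuous $v_i$ with $(1-h_i)v_i+h_i\xi_i$. We compare $P^{M'}$, $\mathcal KP^M$, $\mathcal KP^*$ and $P^*$ in turn. We use the fact that translating the uniform law on a cube of side $2Kh$ by a vector $y$ changes it by at most $\|y\|/(2Kh)$ in total variation.

*First comparison.* Condition on the response vector of $M$. Generate node by node a sample $\boldsymbol V$ from $M$, its image $\tilde{\boldsymbol V}$ under $\mathcal K$, and a sample $\boldsymbol V'$ from $M'$. Couple $V_i'$ and $\tilde V_i$ maximally at each step. If they agree at all earlier nodes, then

$$\|V'_{\mathrm{pa}(i)}-V_{\mathrm{pa}(i)}\|\le C\sum_{j<i,\ j\text{ continuous}}h_j.$$

This is at most $C\rho h_i$ when $i$ is continuous, and at most $C\rho$ when $i$ is categorical. In either case, the coupling fails at node $i$ with probability at most $C\rho$. Hence $\mathrm{TV}(P^{M'},\mathcal KP^M)\le C\rho$.

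*Second comparison.* For any two points $v,w$, the laws $\mathcal K(v,\cdot)$ and $\mathcal K(w,\cdot)$ are within $C\rho^{-d}\|v-w\|$ in total variation. An optimal coupling of $P^M$ and $P^*$ gives $\mathrm{TV}(\mathcal KP^M,\mathcal KP^*)\le C\rho^{-d}a=C\rho$.

*Third comparison.* Given $\xi$, the kernel $\mathcal K$ acts by an affine map that moves points by at most $C\rho$. Its Jacobian and the measure of its image are both $1-O(\rho)$. Since $p^*$ is Lipschitz, and hence bounded, the transformed density is within $C\rho$ of $p^*$ in $L^1$. Averaging over $\xi$ gives $\mathrm{TV}(\mathcal KP^*,P^*)\le C\rho$.

The triangle inequality completes the proof. ∎
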